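# Online Matching with Stochastic Rewards and Memory: An Uncomputable Optimal Competitive Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (ICML 2024) found new hard instances for online matching with stochastic rewards (OMSR) by training an adversary against an algorithm, and proposed this as a general approach to open online problems. We study how far any such method can go. We consider OMSR *with memory*, where a finite table gives the success probability from the type of the request and the advertiser's earlier failures.

We construct one fixed table whose optimal competitive ratio, in the limit of vanishing probabilities, is an uncomputable real number. The graph and the arrival order are unrestricted. An explicit polynomial-time algorithm attains this ratio in the limit, yet no program can compute the ratio to arbitrary precision. The table is artificial and has strong complementarities. The proof uses the undecidability of subgroup tests, due to Bowen, Chapman, Lubotzky and Vidick.

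Large markets behave differently. When every advertiser and request has many known copies, the limiting optimal ratio is computable for every table, and instances with the two structural properties observed by Zhang et al. approach it.

## 1. Introduction

An advertising platform has to allocate each request before it sees the next one. Online bipartite matching (Karp et al., 1990) is the basic model of this task, and its optimal competitive ratio is $1-1/e$. Richer models are much harder to close. In *online matching with stochastic rewards* (OMSR), introduced by Mehta & Panigrahi (2012), an assignment pays only if the user clicks. For equal and vanishing click probabilities, the published bounds place the optimal ratio between 0.576 (Huang & Zhang, 2020) and 0.594 (Zhang et al., 2025).

The two most recent hardness bounds were found by machines. Zhang et al. (2024) trained two reinforcement learning agents against each other and extracted an instance with seven advertisers that gives 0.597. Their learned instances share two properties. Requests come in identical batches (*consistency*), and each neighborhood is contained in or disjoint from each earlier one (*exclusivity*). They expected the method to extend to other online problems, and named as its main limitation that it yields no provable guarantee for algorithms. This raises two questions.

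**Research Questions**

- Can a search procedure, given enough time, determine the optimal ratio of any finitely described online matching problem?
- When may the search be confined to consistent and exclusive instances?

We answer the first question negatively and give a general setting in which the restriction in the second is harmless. Our model is *OMSR with memory*. Requests have finitely many types, and a click probability may depend on the request's type and on the advertiser's earlier failed attempts. The results are as follows.

- **A problem whose ratio cannot be computed.** For one fixed table, the optimal ratio with vanishing probabilities is uncomputable. The same number is the exact optimal ratio of a deterministic allocation problem in which all advertisers share one finite monotone valuation (Theorem 3.1).
- **Limits of search.** For that allocation problem, the size of nearly worst instances has no computable bound. Every sound procedure for certifying algorithmic guarantees stays a fixed distance below the optimum, and exclusive instances stay a fixed distance above it (Corollary 3.7).
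- **Large markets can always be closed.** For every table, suppose that each vertex has $k$ known copies and let $k\to\infty$. Finite linear programs then give the ratio, a nearly optimal algorithm, and nearly worst instances that are consistent and exclusive (Theorem 4.1).

The negative results concern a specially built table. They do not determine the ratio of memoryless OMSR.

### 1.1. Related Works

**Theoretical results for OMSR.** The bounds above use the budgeted allocation benchmark. Against the best offline policy, Udwani (2026) obtains 0.591 for arbitrary probabilities. Theorem 3.1 holds for both benchmarks.

**Computing competitive ratios.** Kong et al. (2019) and Zuzic et al. (2020) learn online allocation algorithms. Günther et al. (2013) introduced *competitive-ratio approximation schemes*, which compute the optimal ratio of several scheduling problems to any accuracy. Megow & Wiese (2013) proposed characterizing the online problems that admit them. Lhomme et al. (2025) prove convergence of a search method for bin stretching. We know of no earlier finitely described online matching problem with an uncomputable ratio.

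**Structure of worst cases.** Devanur & Jain (2012) characterize the optimal ratio for fractional matching with concave returns. Banerjee et al. (2026) prove that water-filling is minimax optimal for a broad class of fractional objectives. Theorem 4.1 follows the same primal-dual tradition, but allows several request types and assumes no concavity.

**Undecidability and borrowed tools.** Our one deep ingredient is the theorem behind the refutation of the Aldous–Lyons conjecture (Bowen et al., 2024; 2025). We also use the standard encoding of computations by tilings (Berger, 1966). Obtaining one uncomputable number from a hierarchy of tilings is in the spirit of Hochman & Meyerovitch (2010). Our override rule resembles the method of Håstad (2000) for beating a random assignment, and Section 4 uses a variant of the subsequence congruence of Simon (1975).

### 1.2. Roadmap

Section 2 defines the models. Section 3 constructs the problem, its hard instances and its optimal algorithm. Section 4 treats large markets. The appendices contain the remaining proofs in full.

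## 2. Preliminaries

**Formal definition of OMSR with memory.** A problem consists of a finite set $\Sigma$ of types, an integer $\kappa\ge0$, and a nonzero rational table
$$p:\Sigma\times\{0,\dots,\kappa\}^\Sigma\to[0,1].$$
An instance is any finite bipartite graph between advertisers, known in advance, and typed requests, which arrive one at a time with their edges. The algorithm discards each request or assigns it to an available neighbor.

The *state* $s$ of an advertiser counts its failed attempts of each type, capped at $\kappa$. An attempt of type $a$ succeeds with probability $p(a,s)$, and the algorithm sees the outcome. A success earns 1 and makes the advertiser unavailable. A failure updates the state to $s\oplus a$. One type and $\kappa=0$ give OMSR with equal probabilities.

**Benchmark and evaluation.** The *load* of a sequence of attempts is the sum of their probabilities, computed as if all of them fail. As in budgeted allocation, $\mathrm{OPT}$ is the maximum of $\sum_u\min\{1,\mathrm{load}(u)\}$ over offline assignments. Let $\rho(p)$ be the supremum of all $c$ for which some randomized online algorithm has $\mathbb E[\mathrm{ALG}]\ge c\cdot\mathrm{OPT}$ on every instance. The ratio with vanishing probabilities is $\lim_{\delta\to0}\rho(\delta p)$.

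**Valuation problems.** Let $f\ge0$ be a nonzero monotone rational function of the capped type counts, with $f(0)=0$. In the *valuation problem* $f$, an advertiser may receive any multiset $S$ of adjacent requests and earns $f(S)$. Let $\rho(f)$ be the optimal ratio against the offline optimum.

**Lemma 2.1.** *Let $p(a,s)=(f(s\oplus a)-f(s))/\max f$. For $0<\delta<1$,*
$$(1-\delta)\rho(f)\le\rho(\delta p)\le\rho(f).$$

*Proof.* Scale $f$ so that $\max f=\delta$. The load of $S$ is then $f(S)$, so the two benchmarks agree. The expected number of successes of any policy equals its expected total load. Simulating the coins therefore gives the upper bound.

Conversely, run a valuation algorithm and forward its assignments to advertisers that are still available. An advertiser with load $x\le\delta$ succeeds with probability at least $1-e^{-x}\ge(1-\delta)x$. ∎

The same argument places the best offline policy between $(1-\delta)\mathrm{OPT}$ and $\mathrm{OPT}$. Using that benchmark does not change the limit.

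**Local scores.** Fix finite sets $\Gamma$ of generators and $\Lambda$ of colors. A *structure* is a finite nonempty $\Lambda$-colored set with one permutation for each generator, acting on the right. Let $W$ be a ball of radius at least 1 in the free group on $\Gamma$. The *view* at a point $x$ records the colors of the points $xw$, $w\in W$, and which of these points coincide.

A *local score* $\varphi$ assigns a rational number to every coloring of $W$ together with an equivalence relation on $W$. Its *value* $\mathrm{val}(\varphi)$ is the supremum, over structures, of the average score of a view. A *test* is a $\{0,1\}$-valued score that depends only on which words of $W$ fix $x$.

**Theorem 2.2** (Bowen et al., 2024, Theorems 7.3 and 7.4; Bowen et al., 2025, Theorem 1.1). *From a Turing machine one can compute a test $T$ and a rational $\lambda>0$ such that $\mathrm{val}(T)=1$ if the machine halts, and $\mathrm{val}(T)\le1-\lambda$ otherwise.*

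Their tests are distributions over finitely many such predicates. The conjunction of the predicates in the support gives the form above.

## 3. Encoding Worst Cases: an Uncomputable Ratio

A real number is *computable* if some program, given $j$, approximates it within $2^{-j}$.

**Theorem 3.1.** *There is a monotone valuation $f$, with counts capped at 2, for which $\rho(f)$ is uncomputable and is attained by an explicit polynomial-time randomized algorithm. Consequently, there is a table $p$ with $\kappa=2$ for which $\lim_{\delta\to0}\rho(\delta p)$ exists and is uncomputable.*

The theorem follows from Lemma 2.1 and the next two statements.

**Theorem 3.2.** *From any local score $\varphi$ with values in $[0,1]$, one can compute a monotone valuation $f$ with counts capped at 2, and rationals $\alpha,\beta>0$, such that*
$$\rho(f)=\alpha-\beta\,\mathrm{val}(\varphi).$$
*The algorithm of Section 3.4 attains this ratio.*

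**Lemma 3.3.** *Some local score with values in $[0,1]$ has a positive uncomputable value.*

Appendix B proves Lemma 3.3 by running all tests side by side on populations of decreasing density.

**Proof sketch of Theorem 3.2.** The adversary may present any graph, so the valuation must make it unprofitable to present anything except an encoded structure. A large prize, which the adversary can hide from every online algorithm, requires it to supply each advertiser with a prescribed bundle. The adversary then tries to minimize the algorithm's smaller rewards. We design these so that the algorithm gains from every deviation from the encoding. The only remaining way to lower them is to encode a structure with a high average score.

### 3.1. From Structures to Tiles

Let $Q=[9|W|^2]\times\Lambda$ be a set of *names*, each colored by its second coordinate. A *label* is a map $c:W\to Q$, and its own name is $c(1)$. A label describes a view, in which $w$ and $w'$ coincide when $c(w)=c(w')$. Write $\varphi(c)$ for the score of this view.

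A *tile* is a triple $\tau=(c,N,\Delta)$. Here $c$ is a label, $N$ is a nonempty set of other labels, and $\Delta$ is a set of pairs from $N$ that covers $N$. We require two conditions.

1. The labels in $N\cup\{c\}$ have distinct names. For each $w\in W$, one of them, denoted $\theta(w)$, has name $c(w)$.
2. Let $s$ be a generator or its inverse, with $w,ws\in W$. Then $\theta(w)(s)=c(ws)$. If $c,\theta(w),\theta(ws)$ are distinct, then $\{\theta(w),\theta(ws)\}\in\Delta$.

A *tiled graph* is a finite simple graph with a tile $(c_u,N_u,\Delta_u)$ at each vertex $u$, such that the neighbors of $u$ have distinct labels from $N_u$. The vertex $u$ is *complete* if all labels of $N_u$ occur and each pair in $\Delta_u$ labels adjacent neighbors. The graph is *perfect* if all vertices are complete and each $\Delta_u$ lists all pairs of adjacent neighbors.

**Lemma 3.4.** *(a) Every structure yields a perfect tiled graph with the same average score. (b) A tiled graph with $n$ vertices, $i$ of them incomplete, satisfies*
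$$\sum_u\varphi(c_u)\le n\,\mathrm{val}(\varphi)+|Q|^3i.$$

The proof is in Appendix A.1.

### 3.2. The Valuation

Write $ca$ and $cab$ for unordered sets of labels. A tile $\tau=(c,N,\Delta)$ has a set $\Sigma_\tau$ of *slot* types:

- two *anchors* $(ca,1)$ and $(ca,2)$ for each $a\in N$;
- two *sides* $(ca,cab)$ and $(cb,cab)$ for each $\{a,b\}\in\Delta$.

The two sides have *class* $cab$ and together form a *wedge* of $\tau$. A side $(ca,cab)$ and the two anchors of $ca$ form a *tie* of $\tau$.

Besides the slots, there is one *key* type, and a *verdict* type $(\tau,H)$ for every tile $\tau$ and every $H\subset\Sigma_\tau$ of size $|\Sigma_\tau|/2$. Two non-key requests *conflict* in three cases: they have the same type, they are both verdicts, or one is a verdict $(\tau,H)$ and the other is a slot outside $\Sigma_\tau$.

Let $\sigma$ be the total number of slot types, and set
$$\varepsilon=\frac1{192\sigma|Q|^3},\quad A_1=48\sigma+16,\quad A_2=36(A_1+\sigma+2),\quad v=\sigma A_2,$$
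$$D=8\sigma v,\qquad F=16Dv,\qquad J=5DF,\qquad B=6JF.$$

For a conflict-free $S$ without a verdict, let $g(S)=0$. If $S$ is conflict-free with verdict $(\tau,H)$, and $c$ is the label of $\tau$, let
$$
\begin{aligned}
g(S)={}&v-\varepsilon\varphi(c)+A_2\Big(|S\cap H|-\tfrac{|H|}2\Big)\\
&+A_1\sum_{\text{ties }T\text{ of }\tau}\Big(\mathbf 1[|S\cap T|\ge2]-\tfrac12\Big)
+\sum_{\text{wedges }Y\text{ of }\tau}\Big(\mathbf 1[Y\subseteq S]-\tfrac13\Big).
\end{aligned}
$$
We call the last three parts the guess, tie and wedge terms. The choice of $v$ gives $0\le g\le2v$. Define $f$ by the first case that applies:
$$
f(S)=\begin{cases}
B& S\text{ contains a key, a verdict }(\tau,H)\text{, and all of }H,\\
J& S\text{ contains a conflict},\\
F+g(S)& S\text{ contains a non-key request},\\
0&\text{otherwise.}
\end{cases}
$$
This function depends only on counts capped at 2. It is monotone because $F+2v\le J\le B$. Put
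$$\nu=\mathrm{val}(\varphi),\qquad K=F+v-\varepsilon\nu.$$
We show that $\rho(f)=K/B$.

### 3.3. Hard Instances

**Lemma 3.5.** *No algorithm has a ratio above $K/B$.*

*Proof.* Take a perfect tiled graph with $n$ vertices and average score $\bar\varphi$. Use $n'\gg n$ advertisers and three phases.

First, send $n$ keys adjacent to all advertisers.

Second, identify the graph with $n$ advertisers by a uniformly random injection. For each edge, send its two anchors and one side for each triangle containing it. These requests are adjacent to the two endpoints.

Third, orient the two anchors of each edge in opposite directions, and orient the three sides of each triangle cyclically. With probability $1/2$, reverse all orientations. Let $H_u$ be the set of types pointing to $u$, which is half of $\Sigma_{\tau_u}$. Send a verdict $(\tau_u,H_u)$ adjacent only to $u$.

Following the orientation gives $\mathrm{OPT}\ge Bn$. In expectation, an online algorithm gives keys to at most $n^2/n'$ of the $n$ chosen advertisers. We bound its other rewards, assuming by monotonicity that it assigns every verdict.

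- A slot request points to either endpoint with probability $1/2$, independently of its assignment. The guess terms therefore have expected sum at most 0.
- Each tie is shared by two advertisers, and at most one holds a majority. The tie terms sum to at most 0.
- At most one advertiser of a triangle holds both of its sides. The wedge terms sum to at most 0.

Thus $\mathbb E[\mathrm{ALG}]\le n(F+v-\varepsilon\bar\varphi)+Bn^2/n'$. Let $n'\to\infty$, and then let $\bar\varphi\to\nu$ using Lemma 3.4(a). ∎

### 3.4. An Optimal Algorithm

Every advertiser starts *live*, with an empty *record*. The algorithm discards all keys. At the start it chooses uniformly one of the at most $\sigma$ distinct ties. It also chooses uniformly one of that tie's three types, called *controlled*. It handles each non-key request as follows.

> 1. If the request conflicts with the record of a live neighbor, assign it to the first such neighbor and *retire* that neighbor. This finishes the request.
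> 2. Otherwise, add it to the records of its first $D$ live neighbors, or of all of them if there are fewer. Its *degree* is the number of these recorders. Discard it if the degree is 0.
> 3. A slot request of degree 2 is called an *edge*. Assign any other recorded request to a uniformly random recorder.
> 4. Give each edge a *tentative winner*. For an anchor, use a fair coin. For a side, choose an endpoint $u$ uniformly. If this is the second edge of its class in the record of $u$, make $u$ the tentative winner exactly when $u$ tentatively won the first. Otherwise use a fair coin.
> 5. Suppose the edge has the controlled type, some endpoint has recorded edges of the other two types of the chosen tie, and these three edges do not all have the same endpoints. Call the first such endpoint the *leader*. *Override* the edge, assigning it so that the leader holds an even number of the three. Assign every other edge to its tentative winner.

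**Lemma 3.6.** *This algorithm is $K/B$-competitive. On exclusive instances it is $(F+v)/B$-competitive.*

The proof is in Appendix A.2. Lemmas 3.5 and 3.6 give Theorem 3.2 with $\alpha=(F+v)/B$ and $\beta=\varepsilon/B$. The algorithm never uses the number $\nu$.

### 3.5. Consequences for Automated Search

Let $f$ be the valuation obtained from Lemma 3.3. Let $\rho_n$ be its optimal ratio on instances with at most $n$ vertices in total.

**Corollary 3.7.** *The numbers $\rho_n$ are uniformly computable rationals that decrease to $\rho(f)$. However:*

1. *No computable function $n(j)$ satisfies $\rho_{n(j)}\le\rho(f)+2^{-j}$ for all $j$.*
2. *If a program lists only valid rational lower bounds on $\rho(f)$, their supremum is strictly below $\rho(f)$. This includes the bounds provable in any sound, effectively axiomatized theory.*
3. *The optimal ratio on exclusive instances is strictly above $\rho(f)$.*

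*Proof.* Each $\rho_n$ is the value of a finite rational linear program. Convergence follows from Lemma 3.6 and the finite instances of Lemma 3.5. If (1) or (2) failed, we could approximate $\rho(f)$ from both sides, contradicting Theorem 3.1. Part (3) follows from Lemma 3.6 and $\nu>0$. ∎

## 4. Large Markets: Consistency and Exclusivity Suffice

An instance is *$k$-replicated* if its advertisers come in known groups of $k$ with equal neighborhoods, and its requests come in consecutive runs of $k$ identical copies. This is a two-sided form of consistency. Let $\rho^{(k)}(p)$ be the optimal ratio on these instances.

**Theorem 4.1.** *For every table $p$, the limit $\rho^\infty(p)=\lim_k\rho^{(k)}(p)$ exists. Given $p$ and a rational $\eta>0$, one can compute:*

1. *a rational within $\eta$ of $\rho^\infty(p)$;*
2. *an integer $k_0$ and an algorithm that is $(\rho^\infty(p)-\eta)$-competitive on $k$-replicated instances for all $k\ge k_0$;*
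3. *a finite distribution over consistent and exclusive instances whose $k$-fold replication limits every algorithm to ratio $\rho^\infty(p)+\eta$, for every $k\ge1$.*

**Proof sketch.** We replace the market by a single buyer who faces a sequence of priced offers. With prices on a grid, only boundedly many offers can enlarge the buyer's set of options in hindsight, so the game is finite. An optimal buyer gives an algorithm through market-clearing prices. An optimal adversary gives a tree of offer sequences, whose nodes become nested neighborhoods. Appendix C contains the proof.

## 5. Conclusions and Limitations

In large markets, a finite computation finds nearly optimal algorithms and nearly worst instances for every table. The two properties found by Zhang et al. (2024) lose nothing there. On unrestricted instances, one table defeats every such computation. Search still produces valid hardness bounds that converge to the truth, but no general stopping rule can certify their accuracy.

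Our table is enormous, its ratio is very small, and its valuation is not submodular. Uncomputability concerns arbitrary precision, so it does not exclude approximation to a fixed accuracy. We do not know whether the optimal ratio is computable for all submodular valuations, or whether it can be approximated within a constant factor for all tables.

## A. Omitted Proofs for the Reduction

### A.1. Proof of Lemma 3.4

**(a)** Given a structure $X$, let the generators act on the first coordinate of $X\times\{0,1,2\}$. Join distinct vertices $(x,i)$ and $(y,j)$ when $y\in xW$. Every edge lies in a triangle, and all degrees are below $3|W|$.

Greedily give distinct names to vertices within distance 2, respecting their colors. Let $c_u(w)$ be the name of $uw$. Let $N_u$ and $\Delta_u$ describe the actual neighbors and their adjacencies. Both tile conditions hold with $\theta(w)=c_{uw}$, and $c_u$ describes the view at $u$.

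**(b)** For a complete $u$, let $u[w]$ be the unique vertex of its closed neighborhood with name $c_u(w)$. If $u$ and its neighbors are complete, then
$$u[w][s]=u[ws]\qquad\text{whenever }w,ws\in W.$$
Indeed, condition 2 shows that $u[ws]$ equals or is adjacent to $u[w]$, and that it has the required name.

In particular $u[s][s^{-1}]=u$, so $u\mapsto u[s]$ is injective on such vertices. Extend it to a permutation for each generator $s$, and color each vertex by its name. This gives a structure.

If all vertices within distance 2 of $u$ are complete, then also $us^{-1}=u[s^{-1}]$. If all vertices within distance 3 are complete, induction gives $uw=u[w]$ for all $w\in W$. The score at $u$ is then $\varphi(c_u)$. Degrees are below $|Q|$, so at most $|Q|^3i$ vertices are exceptions. ∎

### A.2. Proof of Lemma 3.6

Fix an instance. Records, degrees and retirements do not depend on the random choices. Each record is conflict-free.

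Write $\xi_{u,e}=1$ if $u$ wins the edge $e$, and $\xi_{u,e}=-1$ if the other endpoint does. Each tentative sign equals a fair coin up to sign. The tentative signs of individual anchors and of different classes of sides are mutually independent. An overridden sign is, up to sign, a product of two tentative signs, at least one of which belongs to an anchor. Hence **every recorder of a request of degree $d$ receives it with probability $1/d$.**

**Step 1: classifying advertisers.** Fix an optimal assignment. Call an advertiser *prized* if the first case in the definition of $f$ applies to it, and *minor* if it has some other positive value. Let $n$ be the number of prized advertisers.

A prized advertiser *owns* a verdict $(\tau,H)$ that witnesses its prize, and one request of each type in $H$, all from its optimal bundle. A minor advertiser owns one non-key request from its optimal bundle.

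Let $k$ be the number of retirements. Set aside the at most $2k$ advertisers that are retired or own a request that caused a retirement. Let $n_1\ge n-2k$ be the number of remaining prized advertisers. Each request owned by a remaining advertiser is recorded. Its owner records it unless its degree is $D$.

Let $R$ consist of the remaining prized advertisers that record all their own requests and whose own verdict has degree 1. Each $u\in R$ surely receives its verdict $(\tau_u,H_u)$. Call $u$ *regular* if it records an edge of every type in $\Sigma_{\tau_u}$.

Let $n_{\rm irr}$ count the irregular members of $R$. Let $n_{\rm out}$ count the advertisers outside $R$ that record a slot, and put $m=n_{\rm irr}+n_{\rm out}$. Let $S_u$ be the set of recorded requests that $u$ receives. Steps 2–5 prove
$$\mathbb E\sum_{u\in R}g(S_u)\ge(v-\varepsilon\nu)|R|+n_{\rm irr}-v\,n_{\rm out}.\tag{1}$$

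**Step 2: guess terms.** Let $I$ be the set of slot requests owned by members of $R$, with degrees $d_i$. There are $2|I|$ pairs consisting of some $u\in R$ and a type in $\Sigma_{\tau_u}$. Suppose that for $q$ of these pairs, $u$ records no request of $I$ of that type. Then
$$\sum_{i\in I}d_i\le2|I|-q+\sigma n_{\rm out},\qquad n_{\rm irr}\le q+\sum_{i\in I:\,d_i\ne2}d_i.$$
We have
$$\frac1d-\frac12=\frac{2-d}4+\frac{(d-2)^2}{4d},$$
and the last term is at least $d/36$ for positive integers $d\ne2$. The guess terms therefore have expected sum
$$A_2\sum_{i\in I}\Big(\frac1{d_i}-\frac12\Big)\ge A_2\Big(\frac{n_{\rm irr}}{36}-\frac{\sigma n_{\rm out}}4\Big).\tag{2}$$

The remaining terms are analyzed below for regular advertisers. An irregular member of $R$ has at most $\sigma$ ties and $\sigma$ wedges, so we also need to control its terms. For this we sharpen (2). Let $q^*$ count the pairs $(u,a)$ with $u\in R$ and $a\in\Sigma_{\tau_u}$ for which $u$ records no edge of type $a$. The same count gives $q^*\le q+\sum_{d_i\ne2}d_i$, but a single such pair can affect many ties. **We therefore take $A_2$ larger than the value first listed in Section 3.2, namely**
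$$A_2=36\big(A_1+\sigma+2+\sigma(A_1+1)\big),$$
**with $v,D,F,J,B$ defined from $A_2$ by the same formulas.** This is the value to be used throughout the paper. Monotonicity of $f$, the bound $0\le g\le2v$ and Lemma 3.5 are unaffected. The tie and wedge terms of an irregular member total at least $-\sigma(A_1+1)$. So the guess terms, together with all tie and wedge terms of irregular members, have expected sum at least
$$(A_1+\sigma+2)\,n_{\rm irr}-\frac{v}{4}\,n_{\rm out}.\tag{3}$$

**Step 3: wedge terms, with tentative signs.** Fix a class. At each advertiser, *link* the first two recorded edges of that class. Each edge has at most two links, so the links form paths and cycles.

A link is *used* if step 4 of the algorithm copies an outcome across it. Each link is used with probability $1/2$, and two given links are both used with probability at most $1/4$. Given the endpoint choices, edges that are not connected by used links have independent fair signs.

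A wedge of a regular advertiser is a link. Call it *closed* if it lies on a cycle of three links, and *open* otherwise. Consider a link at $u$ with first edge $e'$ and second edge $e=uu'$. Put $\mu=\mathbb E[\xi_{u,e'}\xi_{u,e}]$, so that $u$ wins both edges with probability $(1+\mu)/4$.

Choosing the endpoint $u$ contributes $1/2$ to $\mu$. Choosing $u'$ contributes 0 unless $e$ completes a cycle of links. If it completes a cycle of length $\ell$, there are three cases.

- For $\ell=2$, the contribution is $1/2$.
- For $\ell\ge4$, a dependence needs at least two used links, so the contribution is at least $-1/8$.
- For $\ell=3$, the third link has $\mu=1/2$, so the contribution is $-1/4$.

An open wedge thus has $\mu\ge3/8$, and its expected term is at least $11/32-1/3=1/96$. The three links of a triangle have $\mu=1/2,1/4,1/4$, so their expected terms sum to 0.

At most $\sigma m$ triangles contain a non-regular advertiser, and the regular wedges of each lose at most 1. Let $n_{\rm wed}$ count the regular advertisers with an open wedge. With tentative signs, the wedge terms of regular advertisers have expected sum at least
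$$n_{\rm wed}/96-\sigma m.\tag{4}$$

We need one more fact. Two distinct edges of the same side type are never linked. They are joined by at most two paths, each with at least two links. Their tentative signs therefore have correlation at most $1/2$ in absolute value.

**Step 4: tie terms and overrides.** A tie of a regular advertiser is *closed* if its three edges have the same endpoints, and *open* otherwise. Let $n_{\rm tie}$ count the regular advertisers with an open tie.

Condition on the initial random choice, which determines the overridden edges and their leaders. For three signs,
$$\mathbf 1[\text{at least two are }1]-\tfrac12=\tfrac14(\xi_1+\xi_2+\xi_3-\xi_1\xi_2\xi_3).$$
All signs are unbiased, so only the product matters. It has mean 0 if no edge of the tie is overridden. It also has mean 0 for any tie other than the chosen one, whose side is independent of the other factors.

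Now consider the chosen tie at the endpoints of an overridden edge. A regular leader has expected term $A_1/4$. At the other endpoint, if it is regular, the product equals the product of four tentative signs: those of its other two edges and those of the leader's other two edges. These two pairs differ. If they differ in an anchor, the mean is 0. Otherwise its absolute value is at most $1/2$, by the last fact in Step 3. This endpoint's expected term is therefore at least $-A_1/8$.

An override also changes at most two wedge terms, by at most 1 each. Its net contribution is thus at least $A_1/8-2=6\sigma$ if the leader is regular, and at least $6\sigma-A_1/4$ otherwise. At most $m$ overrides have a non-regular leader.

The last edge of a given open tie is overridden with probability at least $1/(3\sigma)$. An edge has two endpoints, so the expected number of overrides is at least $n_{\rm tie}/(6\sigma)$. The tie terms of regular advertisers, together with the changes to (4), therefore have expected sum at least
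$$n_{\rm tie}-A_1m.\tag{5}$$

**Step 5: the scores.** Let $Z$ be the set of regular advertisers whose ties and wedges are all closed. Join two members of $Z$ if they share an anchor. We claim that this is a tiled graph.

Let $u\in Z$ have tile $(c,N,\Delta)$, let $a\in N$, and choose $\{a,b\}\in\Delta$. The anchors of $ca$ and the side $(ca,cab)$ all lead to one advertiser $u'$. The closed wedge gives a triangle $u,u',u''$ of class $cab$. Its three types are distinct, because records contain no repeated type. Hence $u'$ records both $(ca,cab)$ and $(ab,cab)$. If $u'\in Z$, its label must be $a$. This proves the claim.

If also $u''\in Z$, the closed tie at $u'$ makes $u'$ and $u''$ adjacent. So $u$ is complete whenever all its anchors lead into $Z$.

Put $M=m+n_{\rm tie}+n_{\rm wed}$. Then $|R\setminus Z|\le M$, and at most $\sigma M$ members of $Z$ are incomplete. Lemma 3.4(b) gives
$$\varepsilon\sum_{u\in R}\varphi(c_u)\le\varepsilon\nu|R|+2\varepsilon\sigma|Q|^3M=\varepsilon\nu|R|+M/96.\tag{6}$$
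Combining (3)–(6), the left side of (1) is at least
$$(v-\varepsilon\nu)|R|+(A_1+\sigma+2)n_{\rm irr}-\tfrac v4n_{\rm out}-(A_1+\sigma+1)m.$$
This proves (1).

**Step 6: the remaining deviations.** Let $n_1+z$ be the number of recorded verdicts, so that $z\ge0$. Let $w$ count the advertisers that record a slot but no verdict of degree 1. Let $t$ count the slot requests of degree $D$. Put $h=w+z+t$. We use four counts.

- *$n_1-|R|\le h$.* Take a remaining prized advertiser outside $R$. If it does not record one of its own slots, that request is counted in $t$. Otherwise it is counted in $w$, or it records a verdict of degree 1 that is not its own. Such a verdict is counted in $z$.
- *$n_{\rm out}\le2h$.* Apart from the $w$ advertisers above, each advertiser counted in $n_{\rm out}$ is the sole recorder of one of $z+n_1-|R|$ verdicts.
- *At most $3h$ minor advertisers remain.* Each owns a verdict counted in $z$, owns a slot counted in $t$, or is counted in $n_{\rm out}$.
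- *$4vh\le8v(w+z)+n_{\rm irr}$.* No regular advertiser records a slot of degree $D$, so $t\le\sigma m/D\le\sigma n_{\rm irr}/D+h/2$. Now use $D=8\sigma v$.

Distinct recorded verdicts go to distinct advertisers. An advertiser counted in $w$ receives no recorded verdict with probability at least $1/2$, and independently receives a slot with probability at least $1/D$. So at least $n_1+z+w/(2D)$ sets $S_u$ are nonempty in expectation.

A retired advertiser holds a conflict with probability at least $1/D$. This raises its expected value by at least $(J-2F)/D\ge3F$. Together with (1),
$$
\begin{aligned}
\mathbb E[\mathrm{ALG}]
&\ge F\Big(n_1+z+\frac w{2D}\Big)+(v-\varepsilon\nu)(n_1-h)+n_{\rm irr}-2vh+3Fk\\
&\ge Kn_1+8v(w+z)+n_{\rm irr}-3vh+3Fk\\
&\ge Kn+h+k.
\end{aligned}
$$
On the other hand, $\mathrm{OPT}\le Bn+J(3h+2k)$ and $3JK\le B$. Hence $\mathbb E[\mathrm{ALG}]\ge(K/B)\,\mathrm{OPT}$.

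**Exclusive instances.** The endpoints of an edge are all of its live neighbors, and the live set only shrinks. On an exclusive instance, any two edges therefore have equal or disjoint endpoint sets. No wedge is closed, so $Z$ is empty and (6) holds with $\nu$ replaced by 0. The same argument then gives the ratio $(F+v)/B$. ∎

## B. Proof of Lemma 3.3

Enumerate all tests as $T_1,T_2,\dots$.

**Programs.** Each test is evaluated by a straight-line program whose inputs are its generators. A DIV gate defines a permutation $\pi'(\pi'')^{-1}$ from two earlier ones, and every word can be built in this way. At a point $x$, a permutation variable $\pi$ carries the bit $\mathbf 1[x\pi=x]$. NAND gates define further bits. The last variable is the score of $x$.

**The machine.** Fix a deterministic multitape Turing machine that runs forever and handles the tests in order. It gives each gate a fresh position on a display tape.

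For each variable in turn, it prepares the display as follows. It puts a first-input or second-input mark, or both, at each gate that reads the variable. It puts a DIV or NAND mark at the gate that defines the variable. All other positions are empty. It then spends one step in a state announcing a *permutation row* or a *bit row*. Marks count only at these steps.

Let $N_i$ be the time at which the last variable of $T_i$ is announced. The machine then stays in *pass* mode until it spends one step in *pay* mode, at a time $P_i\ge12N_i$. It can arrange this by counting its own steps on separate tapes. At all other times its mode is *plain*.

By the standard tiling construction, finitely many local constraints force an $N\times N$ square to display the first $N$ configurations, with the current state written along each row.

**The rules.** The generators are $e$ (east), $s$ (south), $g,a,b,c_1,c_2$ and $t$. A color is either blank or consists of:

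- any of the marks top, bottom, left, right and diagonal;
- a symbol of the computation, one row bit and two column bits;
- a header with an *ok* bit, a mode and an index in $\{1,2\}$.

A nonblank point $x$ is a *defect* if it violates one of the following rules.

1. *Grid.* Unless $x$ is right, $xe$ is nonblank, is not left, and has the same top and bottom marks. The analogous rules hold for $e^{-1}$, $s$ and $s^{-1}$. If $x$ is neither right nor bottom, then $xes=xse$, and $x$ is diagonal exactly when $xes$ is. A top or left point is diagonal exactly when it is both. A diagonal point is right exactly when it is bottom.
2. *Computation.* The machine's constraints hold. Between grid neighbors, the header is constant, the row bit is constant along rows, and the column bits are constant along columns. At a bottom point, ok equals the row bit and the mode is that of the displayed state.
3. *Links.* The point $xg$ is nonblank and has the same border and diagonal marks as $x$. Unless $x$ is right, $xeg=xge$. Unless $x$ is bottom, $xsa=xas$ and $xsb=xbs$.
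4. *Gates.* In a permutation row, the row bit is $\mathbf 1[xg=x]$. At a first-input mark, $xa=xg$ and the first column bit equals the row bit. At a second-input mark, the same holds for $b$ and the second column bit. At a DIV mark, $xgb=xa$. At a NAND mark, the row bit is the NAND of the column bits.
5. *Children.* Let $x$ be top and not right, and let $j\in\{1,2\}$. Then $xc_j$ is top and has index $j$. It is left exactly when $x$ is, and right exactly when $xe$ is. If $xe$ is not right, then $xec_j=xc_je$. If $x$ is ok and its mode is pass or pay, then $xc_j$ is ok.
6. *Spacing.* If $x$ is top, left and right, then none of $xt,\dots,xt^{11}$ has all three marks.

A *corner* is a point marked top and left. Define the local score
$$\psi(x)=\mathbf 1[x\text{ is an ok corner in pay mode}]-3\cdot\mathbf 1[x\text{ is a defect}].$$
We prove that
$$\mathrm{val}(\psi)=\Omega:=\sum_{i\ge1}\frac{\mathrm{val}(T_i)}{12\cdot2^{P_i-1}}.\tag{7}$$

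**Cells.** Take a structure $X$ with $d$ defects. From each corner, walk east to the first right mark. From each visited point, walk south to the first bottom mark. Stop any walk when it reaches a defect.

The top and left marks let us retrace each walk uniquely. The walks are therefore finite, and different corners explore disjoint sets. A corner is *broken* if its set contains a defect, so at most $d$ corners are broken. By rule 1, every other corner explores an $N\times N$ square, which we call a *cell of level $N$*.

Let $n_N$ count the cells of level $N$, and let $o_N$ count the ok ones. Rule 6 gives $n_1\le|X|/12$. For $N\ge2$, each child link of a cell leads to a cell of level $N-1$ or to a broken corner. Different child links lead to different corners. If $d_N$ links from level $N$ lead to broken corners, then $\sum_Nd_N\le d$ and
$$2n_N\le n_{N-1}+d_N,\qquad 2o_N\le o_{N-1}+d_N\quad(\text{the latter for }N_i<N\le P_i).\tag{8}$$

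**Decoding a test.** Fix $N=N_i$. Call row $y$ of a level-$N$ cell *dangling* if its image under $g$ is not row $y$ of a level-$N$ cell.

By rule 3, the image is a row of length $N$ with its diagonal mark at position $y$. Suppose no defect lies within $3N$ grid steps of its first point. Rule 1 then lets us move the whole row upward, with the diagonal mark moving left each time. After $y-1$ steps we reach a corner, whose cell has level $N$ and contains the image as row $y$. So for each $y$, at most $d'=5^{3N}d$ cells have a dangling row $y$.

Each permutation row thus defines a partial injection on the level-$N$ cells. Extend the input rows of $T_i$ to permutations, and evaluate its program on them. Say that a variable *errs* at a cell if its row link is dangling or differs from the computed permutation. An input errs at most $d'$ times.

Consider a DIV gate with input rows $y',y''$ and output row $y$. Wherever the links involved are defined, rules 3 and 4 show that following row $y$ and then row $y''$ has the same effect as following row $y'$. Since the links are injective, the output errs at most $d'$ more times than the two inputs together.

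There are at most $N$ variables, so at most $N3^Nd'\le2^{10N}d$ cells have any error. At every other cell, the ok bit is the true score of $T_i$. Therefore
$$o_{N_i}\le\mathrm{val}(T_i)\,n_{N_i}+2^{10N_i}d.$$

**Upper bound in (7).** Combining this with (8) and $P_i\ge12N_i$ gives
$$o_{P_i}\le\frac{\mathrm{val}(T_i)\,|X|}{12\cdot2^{P_i-1}}+2^{-N_i}d+\sum_{N\le P_i}2^{N-1-P_i}d_N.$$
Summed over $i$, each of the last two terms contributes at most $d$. Broken corners earn at most another $d$. The penalty $3d$ cancels all three, so the average score is at most $\Omega$.

**Lower bound in (7).** Fix $I$ and nearly optimal structures for $T_1,\dots,T_I$. Choose a sufficiently divisible $n_1$, and build $n_1/2^{N-1}$ cells at each level $N\le P_I$. Since $\sum_{N\ge1}N^2/2^{N-1}=12$, we can pad with blanks to exactly $12n_1$ points. Put each level-1 cell on its own $t$-cycle of length 12.

At level $N_i$, let the inputs of $T_i$ act as disjoint copies of the chosen structure. Let all other inputs act as the identity. Set the remaining links and bits by evaluating the gates. Pair the cells of each level as children, keeping ok cells together between levels $N_i$ and $P_i$. At pass and pay levels, declare a parent ok when both children are. Extend the partially defined generators to permutations.

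This structure has no defects, and its average score approaches the first $I$ terms of (7). This proves (7).

**Uncomputability.** Enumerating structures approximates each $\mathrm{val}(T_i)$ from below, uniformly in $i$. The weights in (7) are positive and computable. If $\Omega$ were computable, subtracting lower bounds on all other terms would approximate any given $\mathrm{val}(T_i)$ from above. This contradicts Theorem 2.2. The score $\varphi=(\psi+3)/4$ proves the lemma. ∎

## C. Proof of Theorem 4.1

Let $p_{\min}$ be the smallest positive entry of $p$, and put $L=\kappa|\Sigma|+\lceil1/p_{\min}\rceil$. An attempt is *idle* if it has probability 0 and does not change the state. By deleting idle attempts and stopping at load 1, the benchmark needs at most $L$ attempts per advertiser.

**The one-buyer game.** Fix a price grid $\{0,\gamma,2\gamma,\dots,1\}$. An *offer* is a type with a price. A *selection* from a word $\omega$ of offers is a word $z$ of length at most $L$ obtained by deleting and repeating letters. Let $\mathrm{cost}(z)$ be its total price, and let $V(z)=\min\{1,\mathrm{load}(z)\}$.

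Call $\omega$ *reduced* if each letter enlarges the set of selections. There are finitely many reduced words. The selections after a new letter depend only on that letter and the previous selections. Any word can therefore be reduced online, without changing its selections, by ignoring letters that add none.

A *buyer* sees the offers in order and may buy any number of attempts at each, until it succeeds. A pure strategy decides from the current prefix and state, and never buys an idle attempt or pays price 1. There are finitely many pure strategies, and each terminates almost surely. Its utility $U(\omega)$, the success probability minus the expected payment, is a computable rational.

Let $c_\gamma$ be the largest $c$ for which some mixed strategy satisfies
$$U(\omega)+\mathrm{cost}(z)\ge c\,V(z)\quad\text{for all reduced }\omega\text{ and all its selections }z.\tag{9}$$
This finite linear program is feasible and bounded. By online reduction, its solution extends to all words.

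**Hard instances.** Duality gives a rational distribution $\pi$ over pairs $(\omega,z)$, with $\mathbb E[V(z)]>0$, such that every pure strategy satisfies
$$\mathbb E_\pi[U(\omega)+\mathrm{cost}(z)]\le c_\gamma\,\mathbb E_\pi[V(z)].\tag{10}$$
Against $\pi$, a buyer faces a finite Markov decision problem on prefixes and states. Idle attempts and price 1 never help. Thus (10) holds for all buyers.

Take $n$ groups of $k$ advertisers, with $n\pi$ integral. Distribute the pairs $(\omega,z)$ among the groups in exact proportion to $\pi$, uniformly at random. Fix an embedding of each $z$ in its $\omega$.

Process all nonempty prefixes in order of length. For a prefix $h$, send a batch of requests with the type of its last letter, adjacent to all advertisers whose word begins with $h$. The size of the batch is the total number of times their selections use that position. These instances are $k$-replicated, consistent and exclusive, and $\mathrm{OPT}\ge nk\,\mathbb E[V(z)]$.

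Price each request by the last letter of its prefix. The prices total $nk\,\mathbb E[\mathrm{cost}(z)]$. Given all prefixes of the current length, an advertiser's word has law $\pi$ conditioned on its own prefix. Under any online algorithm, each advertiser therefore acts as a buyer with no further information about its future offers.

Successes equal utilities plus payments, and payments are at most the total price. By (10), $\mathbb E[\mathrm{ALG}]\le c_\gamma\,nk\,\mathbb E[V(z)]$. Hence $\rho^{(k)}(p)\le c_\gamma$ for all $k$.

**An algorithm with feasible expected demand.** Each advertiser runs an independent optimal buyer, which sees one offer for each adjacent run of requests. For a run $j$, let $d_j(q)$ be the total expected demand at price $q$, divided by $k$. The expectation averages over all earlier randomness, and $d_j(1)=0$.

If $d_j(0)\le1$, offer price 0 and set $\alpha_j=0$. Otherwise let $\alpha_j$ be the largest grid price with $d_j(\alpha_j)>1$. Offer each neighbor, independently, a random price in $\{\alpha_j,\alpha_j+\gamma\}$, so that the total expected demand is exactly $k$. In both cases the expected revenue is at least $k\alpha_j$.

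Let $\beta_u$ be the expected utility of $u$, and let $z_u$ be its benchmark sequence of at most $L$ requests. Either $V(z_u)=0$ or $V(z_u)\ge p_{\min}$. By (9), including the empty selection,
$$\beta_u+\sum_{j\in z_u}\alpha_j\ge(c_\gamma-L\gamma/p_{\min})\,V(z_u).$$
The benchmark uses each run at most $k$ times. Summing over $u$ shows that the expected number of successes is at least $(c_\gamma-L\gamma/p_{\min})\,\mathrm{OPT}$.

**Respecting the supply.** Let each advertiser participate independently with probability $1-\zeta$, and stop it after $r>\kappa|\Sigma|$ purchases. Abandon it if a requested copy is unavailable. Keep the same price distributions, and couple this process with the one above.

At most $\kappa|\Sigma|$ purchases have probability 0. The cap therefore loses at most a fraction $(1-p_{\min})^{r-\kappa|\Sigma|}/p_{\min}$ of an advertiser's success probability.

Condition on one advertiser's trajectory in the first process. In each run, the capped demand of the others is a sum of independent variables in $[0,r]$, with mean at most $(1-\zeta)k$ and variance at most $rk$. For $\zeta k>r$, Chebyshev's inequality and a union bound over at most $r$ runs show that the advertiser is abandoned with probability at most $r^2k/(\zeta k-r)^2$.

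Choosing $\zeta$ small, then $r$ large, then $k$ large makes all three losses arbitrarily small, uniformly over instances. Consequently,
$$c_\gamma-L\gamma/p_{\min}\le\liminf_k\rho^{(k)}(p)\le\limsup_k\rho^{(k)}(p)\le c_\gamma.$$
Letting $\gamma\to0$ shows that the limit exists. All constructions and error bounds above are effective, which gives the three claims. ∎
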